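# Reward-Weighted Regression with Function Approximation Converges to a Global Optimum Above a Critical Reward Offset

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-Weighted Regression (RWR) improves a policy by repeatedly fitting it to its own actions, weighted by their returns. It is known to find an optimal policy when the policy class is unrestricted. Its behaviour under function approximation has remained open. We resolve this question for log-linear policies in finite Markov decision processes with linearly realizable action values. The outcome depends on the constant $c$ that is added to rewards in $[0,1]$ to make them positive, and on a condition number $\kappa$ of the features. If $c>\kappa$ and the initial state distribution has full support, RWR converges R-linearly to a globally optimal policy from every initialization. If $\kappa>4$ and $c<\kappa/2-1$, it can converge, from an open set of initializations containing the uniform policy, to a policy that is not even locally optimal. For arbitrary initial distributions, a suitable offset reaches any fixed accuracy in $O((\kappa+1)\log A)$ iterations, where $A$ is the number of actions. This order is tight, and no sequence of monotone return transformations improves it.

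## 1 Introduction

Reward-Weighted Regression reduces reinforcement learning to a sequence of supervised learning problems (Dayan and Hinton 1997; Peters and Schaal 2007). It needs neither a critic nor a step size. Its variants are used in robotics (Kober and Peters 2011), deep reinforcement learning (Peng et al. 2019) and the self-training of language models (Singh et al. 2024).

Štrupl et al. (2022) proved that RWR converges to a global optimum when every policy can be represented. The update then has a closed form and improves the value of every state. Both properties are lost once states share parameters, as they do in applications. Those authors posed convergence under function approximation as an open problem and expected local optimality at best.

We study this problem for log-linear policies whose features also represent the action values. This setting includes linear MDPs and is the standard one in which natural policy gradient converges globally. The difficulty for RWR is that its regression target generally lies outside the policy class, even when the action values are exactly linear. The resulting errors accumulate on unlikely actions, where the likelihood barely detects them.

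These errors are governed by the *circuit imbalance* $\kappa$ of the features. Suppose that rewards lie in $[0,1]$ and that RWR is run after adding an offset $c>0$. We prove the following.

1. **Global convergence.** If $c>\kappa$ and every state can be an initial state, unmodified RWR converges to an optimal policy. There is no residual error, and the threshold does not depend on the discount factor or on the gaps between action values. The theorem also covers action values that are not exactly realizable.
2. **Failure of local optimality.** If $\kappa>4$ and $c<\kappa/2-1$, RWR can converge to a policy that is not a local optimum. Thus the offset, which does not affect the limiting value in the tabular case, has a worst-case critical value between $\kappa/2-1$ and $\kappa$.
3. **Iteration complexity.** For any initial distribution, a tuned offset reaches a fixed accuracy in $O((\kappa+1)\log A)$ iterations. A matching lower bound holds with only two features, for every sequence of monotone return transformations.

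Like Štrupl et al., we treat expectations and maximizations as exact. Section 2 fixes the setting. Section 3 replaces the closed-form update by an inequality, and Section 4 establishes monotonic improvement. **Section 5 proves global convergence and the finite-time bounds.** Section 6 gives the matching counterexamples, Section 7 reviews related work, and Section 8 concludes.

## 2 Background

Consider a Markov decision process (MDP) with a finite state set $\mathcal S$, finite action sets $\mathcal A(s)$, rewards $r(s,a)\in[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $\mu_0$. Every state is assumed to be reachable. Let $E$ be the set of state-action pairs, $A=\max_s|\mathcal A(s)|\ge2$ and $H=1/(1-\gamma)$.

We write $V^\pi$ and $Q^\pi$ for the value functions of the reward $r$. The expected return is $J(\pi)=\sum_s\mu_0(s)V^\pi(s)$, and the discounted state weighting is $d^\pi(s)=\sum_{t\ge0}\gamma^t\Pr_\pi(s_t=s)$. Optimal quantities carry a star. The performance difference identity (Kakade and Langford 2002) states that
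$$
V^{\pi'}(s)-V^\pi(s)=\mathbb E_{\pi'}\Big[\sum_{t\ge0}\gamma^t\big(Q^\pi(s_t,a_t)-V^\pi(s_t)\big)\,\Big|\,s_0=s\Big]. \tag{1}
$$

Given features $\phi:E\to\mathbb R^k$, the *log-linear policies* are
$$
\pi_\theta(a|s)\propto\exp\big(\theta^\top\phi(s,a)\big),\qquad\theta\in\mathbb R^k .
$$
After removing redundant parameters, the differences $\phi(s,a)-\phi(s,b)$ span $\mathbb R^k$. Define
$$
\mathcal L=\{(s,a)\mapsto w^\top\phi(s,a)+\beta(s)\;:\;w\in\mathbb R^k,\ \beta\in\mathbb R^{\mathcal S}\}\subseteq\mathbb R^E .
$$
Then $\log\pi_\theta\in\mathcal L$ for all $\theta$. We call the MDP *realizable* if $Q^{\pi_\theta}\in\mathcal L$ for all $\theta$. This means that the compatible critic of Sutton et al. (1999) has no error. Linear MDPs (Jin et al. 2020) are realizable.

**Definition 1** (circuit imbalance). A *circuit* is a nonzero vector $g\in\mathcal L^\perp$ whose support is minimal under inclusion. The *circuit imbalance* of the features is
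$$
\kappa=\max\Big\{\frac{\|g\|_1}{2|g(e)|}\;:\;g\text{ a circuit},\ e\in\operatorname{supp}g\Big\},
$$
with $\kappa=0$ if $\mathcal L^\perp=\{0\}$.

There are finitely many circuits up to scaling, so $\kappa$ is finite. It depends only on the features, and it is zero for tabular features. It is a variant of the circuit imbalance used in linear programming (Ekbatani, Natura and Végh 2022).

For $F\in\mathbb R^E$, let $\operatorname{osc}F=\max_{s,a,b}\big(F(s,a)-F(s,b)\big)$. Let $\operatorname{osc}_gF$ be the same maximum restricted to $(s,a),(s,b)\in\operatorname{supp}g$. A circuit sums to zero over the actions of each state. Hence, for $e,f\in\operatorname{supp}g$,
$$
|\langle g,F\rangle|\le\tfrac12\|g\|_1\operatorname{osc}_gF\le\kappa|g(e)|\operatorname{osc}_gF,
\qquad |g(e)|\le\tfrac12\|g\|_1\le\kappa|g(f)| . \tag{2}
$$

We use the *conformal decomposition* of Rockafellar (1969): every nonzero $D\in\mathcal L^\perp$ is a sum of at most $|E|$ circuits $g$, each satisfying $g(f)D(f)>0$ for all $f\in\operatorname{supp}g$.

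## 3 Reward-Weighted Regression

Let $\pi$ be a log-linear policy, $W:E\to(0,\infty)$ a weight function, and $\nu\ge0$ a weighting of the states. Call $\nu$ *admissible* if the feature differences at the states with $\nu(s)>0$ span $\mathbb R^k$. One regression step returns $\pi'=\pi_{\theta'}$, where
$$
\theta'=\arg\max_\theta\sum_s\nu(s)\sum_a\pi(a|s)\,W(s,a)\log\pi_\theta(a|s). \tag{3}
$$

*RWR with offset $c$* uses on-policy data and the returns of the reward $r+c$. Writing $Q_n,V_n,J_n,d_n$ for the quantities of $\pi_n$, it obtains $\pi_{n+1}$ from (3) with
$$
\nu_n=d_n,\qquad W_n=Q_n+cH .
$$
This is the objective of Štrupl et al. (2022), restricted to log-linear policies.

Set $\bar W(s)=\sum_a\pi(a|s)W(s,a)$ and $m=\nu\bar W$. Without function approximation, the solution of (3) would be $q=\pi W/\bar W$. We measure the departure from it by
$$
\rho=\log(q/\pi'),\qquad D=m\,(q-\pi').
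$$

**Theorem 3.1.** *If $\nu$ is admissible, then (3) has a unique solution and $D\in\mathcal L^\perp$. Moreover:*

1. *$\|\rho\|_\infty\le\kappa\operatorname{osc}(\log W-h)$ for every $h\in\mathcal L$.*
2. *If $\nu>0$ and $\rho(e)\neq0$, there is a circuit $g$ with $e\in\operatorname{supp}g$ such that*
$$
|\rho(e)|\le\kappa\operatorname{osc}_g(\log W-h)\quad\forall h\in\mathcal L,
\qquad
|D(f)|\ge\frac{|D(e)|}{\kappa|E|}\quad\forall f\in\operatorname{supp}g .
$$

*Proof.* By admissibility, the objective $\Phi(\theta)$ in (3) is strictly concave and tends to $-\infty$ as $\|\theta\|\to\infty$. It therefore has a unique maximizer. Stationarity gives $\sum_{s,a}D(s,a)\phi(s,a)=0$. Also $\sum_aD(s,a)=0$ for every $s$, so $D\in\mathcal L^\perp$.

We first prove part 2. When $\nu>0$, the vectors $D$ and $\rho$ have the same signs. In a conformal decomposition of $D$, choose a circuit with $|g(e)|\ge|D(e)|/|E|$. For $f$ in its support, conformality and (2) give
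$$
|D(f)|\ge|g(f)|\ge|g(e)|/\kappa\ge|D(e)|/(\kappa|E|).
$$
Every term of $\langle g,\rho\rangle$ is nonnegative, and $\log\pi$, $\log\pi'$ and $\log\bar W$ belong to $\mathcal L$. Hence
$$
|g(e)|\,|\rho(e)|\le\langle g,\rho\rangle=\langle g,\log W-h\rangle\le\kappa|g(e)|\operatorname{osc}_g(\log W-h).
$$
This proves part 2, and also part 1 when $\nu>0$.

For a general admissible $\nu$, apply part 1 to $\nu+t$ with $t>0$. The objective becomes $\Phi+t\Psi$ with $\Psi\le0$, so its maximizer satisfies $\Phi(\theta_t)\ge\Phi(\theta')+t\Psi(\theta')$. Thus $\theta_t\to\theta'$ as $t\downarrow0$, and the bound passes to the limit. ∎

Part 1 bounds the error in log-probability at every pair, however unlikely it is. Part 2 will show that the error at a pair is caused only by pairs that are, up to a constant factor, at least as likely.

## 4 Monotonic Improvement Theorem

Individual state values may decrease under function approximation, but the expected return does not. The following is a quantitative form of the expectation-maximization argument (Dayan and Hinton 1997; Toussaint and Storkey 2006). It does not require realizability.

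**Theorem 4.1.** *For RWR with positive offsets, which may vary between iterations,*
$$
J_{n+1}-J_n\ge\sum_sm_n(s)\,\mathrm{KL}\big(\pi_{n+1}(\cdot|s)\,\|\,\pi_n(\cdot|s)\big).
$$

*Proof.* Let $c$ be the current offset, and put $F=\log(\pi_{n+1}/\pi_n)\in\mathcal L$. A change of measure and the inequality $e^x-1\ge x$ give
$$
\begin{aligned}
J_{n+1}-J_n&=\sum_{T\ge0}\gamma^T\,\mathbb E_{\pi_n}\Big[\big(r(s_T,a_T)+c\big)\Big(e^{\sum_{t\le T}F(s_t,a_t)}-1\Big)\Big]\\
&\ge\sum_{s,a}d_n(s)\pi_n(a|s)W_n(s,a)F(s,a)=\langle m_nq_n,F\rangle .
\end{aligned}
$$
Since $D_n\perp F$, the last expression equals $\langle m_n\pi_{n+1},F\rangle$, which is the stated sum. ∎

## 5 Convergence Results

### 5.1 Features compatible with RWR

By Theorem 3.1, the regression is exact when $\log W\in\mathcal L$. The features should therefore be compared with the *logarithm* of the shifted action values.

**Definition 2** (distortion). The features have *distortion at most* $\Lambda\ge1$ at offset $c$ if the following holds. For every log-linear $\pi$, with $W=Q^\pi+cH$, there is $h\in\mathcal L$ such that
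$$
\frac1\Lambda\log\frac{W(s,a)}{W(s,b)}\le h(s,a)-h(s,b)\le\log\frac{W(s,a)}{W(s,b)}
\quad\text{whenever }W(s,a)\ge W(s,b). \tag{4}
$$

A realizable MDP has distortion at most $1+1/c$. To see this, take $h=Q^\pi/((c+1)H)$ and apply the mean value theorem on $[cH,(c+1)H]$. Definition 2 also allows relative errors in the representation of the action values.

### 5.2 Main results

Throughout this subsection the offset $c$ is fixed and the distortion is at most $\Lambda<\infty$. The proof has three steps.

1. Lemma 5.1 shows that the value functions converge to those of a deterministic policy.
2. Lemma 5.2 bounds the regression error at a pair in terms of its own log-probability.
3. Theorem 5.3 shows that these errors cannot suppress an improving action forever.

**Lemma 5.1.** *The limit of $J_n$ is the return of a deterministic policy. If $\mu_0>0$, there is a deterministic policy $\sigma$ such that $V_n\to V_L:=V^\sigma$ and $Q_n\to Q_L:=Q^\sigma$. In that case, $\pi_n(a|s)\to0$ whenever $Q_L(s,a)\ne V_L(s)$.*

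*Proof.* Let $h_n$ satisfy (4) for $W_n$. After subtracting a function of the state, $0\le h_n\le\log(1+1/c)$. Since $D_n\perp h_n$,
$$
\langle m_n(\pi_{n+1}-\pi_n),h_n\rangle
=\sum_sd_n(s)\operatorname{Cov}_{\pi_n(\cdot|s)}(W_n,h_n)
\ge\frac{\sum_sd_n(s)\operatorname{Var}_{\pi_n(\cdot|s)}(Q_n)}{\Lambda(c+1)H}.
$$
For the inequality, write the covariance as a sum over pairs of actions and use (4).

The sequence $J_n$ is bounded and nondecreasing, and $m_n$ is bounded. By Theorem 4.1 and Pinsker's inequality, $m_n(\pi_{n+1}-\pi_n)\to0$. Therefore
$$
\sum_sd_n(s)\operatorname{Var}_{\pi_n(\cdot|s)}(Q_n)\to0. \tag{5}
$$

Let $\bar\pi$ be a limit point of $(\pi_n)$ in the compact set of all policies. By (5) and continuity, every action used by $\bar\pi$ at a state that it visits has zero advantage. Choose a deterministic $\sigma$ supported on the actions used by $\bar\pi$. Then (1) gives $J(\sigma)=J(\bar\pi)$, which proves the first claim.

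If $\mu_0>0$, the same argument gives $V^\sigma=V^{\bar\pi}$. Thus $(V_n)$ has finitely many limit points. Moreover $m_n(s)\ge\mu_0(s)cH$, so $\pi_{n+1}-\pi_n\to0$ and hence $V_{n+1}-V_n\to0$. A bounded sequence with these two properties converges. The convergence of $Q_n$ follows from the Bellman equation, and the last claim follows from (5). ∎

Assume now that $\mu_0>0$. Put $W_L=Q_L+cH$, and let $h_L\in\mathcal L$ be a limit point of $(h_n)$. It satisfies (4) for $W_L$. Define
$$
y(s,a)=\log\frac{W_L(s,\sigma(s))}{W_L(s,a)},\qquad z(s,a)=h_L(s,\sigma(s))-h_L(s,a).
$$
Since $Q_L(s,\sigma(s))=V_L(s)$, the functions $y$, $z$ and $V_L-Q_L$ have the same signs. By (4), for every circuit $g$,
$$
|z|\le|y|\le\Lambda|z|,\qquad
\operatorname{osc}_g\Big(\log W_L-\frac{\Lambda+1}2h_L\Big)\le\frac{\Lambda-1}2\operatorname{osc}_gz. \tag{6}
$$

A pair with $z<0$ is an improving action whose probability tends to zero. To rule out such pairs, let $\ell_n=-\log\pi_n$ and set
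$$
u_n=\max_{z(e)>0}\frac{z(e)}{\ell_n(e)},\qquad
v_n=\max_{z(e)<0}\frac{|z(e)|}{\ell_n(e)},\qquad t_n=u_n+v_n .
$$
An empty maximum is zero. Lemma 5.1 gives $t_n\to0$.

**Lemma 5.2.** *The increments $\ell_{n+1}-\ell_n$ are bounded. If $\xi>\xi_0:=\kappa(\Lambda-1)/2$, then for all large $n$ and all $e$ with $z(e)\ne0$,*
$$
|\ell_{n+1}(e)-\ell_n(e)-y(e)|\le\xi\,t_n\,\ell_n(e).
$$

*Proof.* We have
$$
\ell_{n+1}-\ell_n=\rho_n+\log(\bar W_n/W_n),
$$
and the last term tends to $y$. Theorem 3.1 with $h=0$ gives $\|\rho_n\|_\infty\le\kappa\log(1+1/c)$. The increments are therefore bounded, and $\pi_n$, $q_n$ and $\pi_{n+1}$ agree up to constant factors. In particular, $|D_n(f)|\le C\pi_n(f)$ for a constant $C$ and all $n$ and $f$.

Fix $\varepsilon>0$ and suppose that $|\rho_n(e)|>\varepsilon$. Since $m_n$ is bounded away from zero,
$$
|D_n(e)|=(m_nq_n)(e)\,\big|1-\exp(-\rho_n(e))\big|\ge c_\varepsilon\pi_n(e),
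$$
where $c_\varepsilon>0$ does not depend on $n$ or $e$. Take the circuit $g$ from part 2 of Theorem 3.1. Every $f$ in its support satisfies $C\pi_n(f)\ge c_\varepsilon\pi_n(e)/(\kappa|E|)$. Thus
$$
\ell_n(f)\le\ell_n(e)+C_\varepsilon
$$
for a constant $C_\varepsilon$.

By definition, $-v_n\ell_n(f)\le z(f)\le u_n\ell_n(f)$ for every $f$. Hence $\operatorname{osc}_gz\le t_n(\ell_n(e)+C_\varepsilon)$. Apply Theorem 3.1 with $h=(\Lambda+1)h_L/2$, and then (6):
$$
|\rho_n(e)|\le\xi_0t_n\ell_n(e)+\xi_0t_nC_\varepsilon+2\kappa\|\log W_n-\log W_L\|_\infty .
$$
The last two terms tend to zero. So, whether or not $|\rho_n(e)|>\varepsilon$, for all large $n$ we have
$$
|\ell_{n+1}(e)-\ell_n(e)-y(e)|\le\xi_0t_n\ell_n(e)+2\varepsilon .
$$
Finally, $t_n\ell_n(e)\ge|z(e)|$. It suffices to choose $2\varepsilon=(\xi-\xi_0)\min_{z(e)\ne0}|z(e)|$. ∎

**Theorem 5.3** (global convergence). *Let $\mu_0>0$, and suppose that the features have distortion at most $\Lambda$ at offset $c$, where*
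$$
\kappa(\Lambda-1)<1 .
$$
*Then, from every $\theta_0$, the RWR policies $\pi_n$ converge to an optimal policy of the MDP. If some action is suboptimal, then for every $\xi\in(\kappa(\Lambda-1)/2,\,1/2)$,*
$$
\|V^*-V_n\|_\infty=O\big(\lambda^{(1-\xi)n/\Lambda}\big),\qquad
\lambda=\max_{Q^*(s,a)<V^*(s)}\frac{Q^*(s,a)+cH}{V^*(s)+cH}<1 .
$$

*Proof.* Fix such a $\xi$. Take $n$ large enough that Lemma 5.2 applies and $t_n<1$.

For every $e$ with $z(e)>0$, Lemma 5.2 and (6) give
$$
\frac{\ell_{n+1}(e)}{z(e)}\ge(1-\xi t_n)\frac{\ell_n(e)}{z(e)}+1\ge\frac{1-\xi t_n}{u_n}+1 .
$$
Consequently
$$
u_{n+1}\le\frac{u_n}{1+u_n-\xi t_n}. \tag{7}
$$
This also holds when there is no such $e$.

Suppose that some pair has $z<0$, so that $v_n>0$ for all $n$. For a pair $e$ attaining $v_n$, Lemma 5.2 and (6) give $\ell_{n+1}(e)\le(1-v_n+\xi t_n)\ell_n(e)$. Therefore
$$
v_{n+1}\ge\frac{v_n}{1-v_n+\xi t_n}. \tag{8}
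$$
Dividing (7) by (8) yields
$$
\frac{u_{n+1}}{v_{n+1}}\le\frac{u_n}{v_n}\Big(1-\frac{(1-2\xi)\,t_n}{1+u_n-\xi t_n}\Big).
$$

The increments of $\ell_n$ are bounded, so $\ell_n=O(n)$ and $\sum_nt_n=\infty$. Since $\xi<1/2$, it follows that $u_n/v_n\to0$. Then $v_n>\xi t_n$ for all large $n$, and (8) shows that $v_n$ is eventually increasing. This contradicts $0<v_n\to0$.

Hence $z\ge0$, which means that $Q_L(s,a)\le V_L(s)$ for all pairs. By (1), $V_L=V^*$.

For the rate, we now have $t_n=u_n$, so (7) gives $1/u_{n+1}\ge1/u_n+1-\xi$. Every suboptimal pair satisfies $z(e)\ge\Lambda^{-1}\log(1/\lambda)$ by (6). Thus
$$
\pi_n(e)\le\exp\big(-z(e)/u_n\big)=O\big(\lambda^{(1-\xi)n/\Lambda}\big).
$$
Applying (1) with $\pi'=\pi_n$ and $\pi$ optimal gives the same bound on $\|V^*-V_n\|_\infty$.

Finally, Theorem 4.1 and Pinsker's inequality give $\|\pi_{n+1}-\pi_n\|_1=O(\sqrt{J^*-J_n})$. This is summable, and it is zero if no action is suboptimal. So the policies converge, and their limit has value $V^*$. ∎

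Taking $\Lambda=1+1/c$ gives the result announced in the title.

**Corollary 5.4.** *In every finite realizable MDP with $\mu_0>0$, RWR with any offset $c>\kappa$ converges R-linearly to an optimal policy from every initialization.*

For tabular features $\kappa=0$, so every positive offset works. This recovers the convergence theorem of Štrupl et al. (2022) for finite MDPs.

### 5.3 Finite-time bounds

We now drop the assumption $\mu_0>0$. We also allow general weights and off-policy state distributions.

**Theorem 5.5.** *Start from the uniform policy and iterate (3) with arbitrary weights $W_n>0$ and admissible $\nu_n$. For any numbers $\eta_n>0$, put*
$$
\delta_n=\operatorname{osc}(\log W_n-\eta_nQ_n),\qquad
\delta_n'=\inf_{h\in\mathcal L}\operatorname{osc}(\log W_n-h).
$$
*Then, for every state $s$ and every $N$,*
$$
\sum_{n<N}\eta_n\big(V^*(s)-V_n(s)\big)\le H\Big(\log A+\sum_{n<N}\big(\delta_n+\kappa\delta_n'+\eta_n^2H^2/8\big)\Big).
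$$

*Proof.* Hoeffding's lemma gives $\log\sum_a\pi_n(a|s)e^{\eta_nQ_n(s,a)}\le\eta_nV_n(s)+\eta_n^2H^2/8$. Together with Theorem 3.1, this yields, at every pair,
$$
\log\frac{\pi_{n+1}}{\pi_n}\ge\log\frac{W_n}{\bar W_n}-\kappa\delta_n'
\ge\eta_n(Q_n-V_n)-\delta_n-\kappa\delta_n'-\frac{\eta_n^2H^2}8 .
$$
Sum over $n<N$. The left side telescopes to at most $\log A$. Now take the expected discounted sum along an optimal trajectory from $s$, and apply (1). ∎

**Corollary 5.6.** *In a realizable MDP with any $\mu_0$, RWR with offsets $c_n$, started from the uniform policy, satisfies*
$$
J^*-J_N\le H^2\,\frac{\log A+(\kappa+1)\sum_{n<N}c_n^{-2}}{\sum_{n<N}c_n^{-1}} . \tag{9}
$$
*In particular:*

1. *If $c_n\to\infty$ and $\sum_n1/c_n=\infty$, then $J_n\to J^*$, whatever the value of $\kappa$.*
2. *The constant offset $c=\sqrt{(\kappa+1)N/\log A}$ gives $J^*-J_N\le2H^2\sqrt{(\kappa+1)\log A/N}$.*
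3. *Every sufficiently large constant offset gives $J_n\to J^*$.*

*Proof.* Take $\eta_n=1/(c_nH)$. Since $-x^2/2\le\log(1+x)-x\le0$ for $x\ge0$, we have $\delta_n\le1/(2c_n^2)$. Realizability gives $\delta_n'\le\delta_n$. Theorem 5.5 and the monotonicity of $J_n$ now give (9), and parts 1 and 2 follow.

For constant $c$, (9) gives $J^*-\lim J_n\le(\kappa+1)H^2/c$. By Lemma 5.1, the limit belongs to the finite set of returns of deterministic policies. It therefore equals $J^*$ once $c$ is large enough. ∎

Theorem 5.5 also covers three common variants. In each case the bound (9) holds for the $\eta_n$-weighted average of the gaps $J^*-J_n$, where $\eta_n=1/(c_nH)$, with one extra term in the third case.

- *Replayed states.* In a realizable MDP, the states may come from any admissible buffer, without importance weights. Actions and their values still refer to the current policy.
- *Exponentiated returns.* Let $W_n=\mathbb E_{\pi_n}[e^{\eta_nG}\mid s,a]$, where $G$ is the return. In a realizable MDP, Jensen's inequality and Hoeffding's lemma give $\delta_n'\le\delta_n\le\eta_n^2H^2/8$.
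- *Linear critics.* Let $W_n=\hat Q_n+c_nH$, where $\hat Q_n\in\mathcal L$ has values in $[0,H]$ and $\|\hat Q_n-Q_n\|_\infty\le\varepsilon$. Then $\delta_n'\le1/(2c_n^2)$ and $\delta_n\le1/(2c_n^2)+2\eta_n\varepsilon$. Realizability is not needed, and the bound increases by $2H\varepsilon$, with no factor of $\kappa$.

## 6 Demonstration of Sharpness

Both lower bounds use one family of five-state MDPs with uniform $\mu_0$. Two states are absorbing and have one action each: a *success* state with reward $1$ and a *failure* state with reward $0$. States $1$ and $2$ have actions $+$ and $0$. State $3$ has an action $+$ and $M$ identical copies of an action $0$. Action $a$ in state $i$ leads to success with probability $p(i,a)$ and to failure otherwise.

For $K_2\ge K_1\ge1$, the nonzero features are
$$
\phi(1,+)=(1,0),\qquad\phi(2,+)=(0,1),\qquad\phi(3,+)=(K_1,-K_2).
$$
Up to scaling, there are two kinds of circuit. One compares two copies of action $0$ in state $3$. The other has six nonzero entries, of magnitudes $K_1,K_1,K_2,K_2,1,1$. Hence
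$$
\kappa=1+K_1+K_2 .
$$

In states $1,2,3$ the reward will be either $r=p$ or $r=0$, so that $Q^\pi=Hp$ or $Q^\pi=\gamma Hp$ there. Put $\Delta_i=p(i,+)-p(i,0)$. The MDP is realizable whenever
$$
\Delta_3=K_1\Delta_1-K_2\Delta_2. \tag{10}
$$

Let $x_i$ be the log-odds of action $+$ in state $i$. Thus $x_1=\theta_1$, $x_2=\theta_2$ and $x_3=K_1x_1-K_2x_2-\log M$. The examples exploit the fact that RWR responds to *ratios* of weights. It learns faster in a state with low value than in a state with high value, and the features transmit this difference to state $3$. We track the effect through
$$
P=x_3+\max(|x_1|,|x_2|).
$$

**Lemma 6.1.** *Consider an on-policy step with weights $a_i=W(i,+)$ and $b_i=W(i,0)$ in $[0,1]$. Suppose that $a_i,b_i\ge\omega>0$ for $i=1,2$, and put $y_i=\log(a_i/b_i)$ for these states. Assume that*
$$
Y:=K_1y_1-K_2y_2\le2,\qquad\zeta:=16K_2e^P/\omega\le\tfrac12 .
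$$
*Then the updated quantities satisfy $|x_i'-x_i-y_i|\le3\zeta$ for $i=1,2$, and*
$$
P'\le P+Y+\max(|y_1|,|y_2|)+9K_2\zeta .
$$

*Proof.* The positive weights in states $1$ and $2$ guarantee a unique maximizer in (3), even if a weight in state $3$ vanishes. The three decision states all have $d^\pi(i)=1/5$. Write
$$
\alpha_i=\pi(+|i),\qquad \tau=\alpha_3a_3-\big(\alpha_3a_3+(1-\alpha_3)b_3\big)\alpha_3' .
$$
The two stationarity equations give
$$
e^{x_1'}=\frac{\alpha_1a_1+K_1\tau}{(1-\alpha_1)b_1-K_1\tau},\qquad
e^{x_2'}=\frac{\alpha_2a_2-K_2\tau}{(1-\alpha_2)b_2+K_2\tau}, \tag{11}
$$
with positive numerators and denominators.

We always have $\tau\le\alpha_3\le e^{x_3}$. If $\tau<0$, then (11) gives $x_1'\le x_1+y_1$ and $x_2'\ge x_2+y_2$. In that case $x_3'\le x_3+2$, and so $-\tau\le\alpha_3'\le8e^{x_3}$. Thus $|\tau|\le8e^{x_3}$ in both cases.

For $i=1,2$, both $\alpha_ia_i$ and $(1-\alpha_i)b_i$ are at least $\omega e^{-|x_i|}/2$. The terms containing $\tau$ in (11) therefore have relative size at most $\zeta$. Hence
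$$
|x_i'-x_i-y_i|\le\log\frac{1+\zeta}{1-\zeta}\le3\zeta .
$$
The bound on $P'$ follows because $K_1+K_2+1\le3K_2$. ∎

**Theorem 6.2** (failure below the critical offset). *Let $\kappa>4$, $0<c<\kappa/2-1$ and $\gamma\in(0,1)$. There is a realizable MDP with uniform $\mu_0$, two features and circuit imbalance $\kappa$ that has the following property. From an open set of parameters containing $\theta_0=0$, RWR with offset $c$ converges to a suboptimal policy. This policy is not a local maximum of $J$ on the closure of the policy class.*

*Proof.* Take $K_1$ slightly smaller than $\kappa/2-1$, and set $K_2=\kappa-1-K_1$. Then
$$
K_1>1,\qquad K_2-K_1>1,\qquad K_1(c+1)>K_2c .
$$
Use the reward $r=p$. For a small $y_0>0$, set $p(1,+)=1$ and $p(2,0)=p(3,0)=0$, and let
$$
\Delta_1=(c+1)(1-e^{-y_0}),\qquad\Delta_2=c(e^{y_0}-1).
$$
Define $\Delta_3$ by (10), so that
$$
\Delta_3=(e^{y_0}-1)\big(K_1(c+1)e^{-y_0}-K_2c\big).
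$$
For small $y_0$, all three $\Delta_i$ lie in $(0,1)$. The MDP is then well defined, and $+$ is the unique optimal action in each decision state.

After scaling, the weights are $(c+p)/(c+1)$. Thus $y_1=y_2=y_0$ and $Y<0$, and we may take $\omega=c/(c+1)$. Put $\beta=(K_2-K_1-1)y_0>0$. When $\zeta\le1/2$, Lemma 6.1 gives
$$
P'\le P-\beta+144K_2^2e^P/\omega .
$$
So there is a number $P_*$, independent of $M$, such that $P<P_*$ implies $\zeta\le1/2$ and $P'\le P-\beta/2$.

Choose $M$ with $-\log M<P_*$. The open set $\{\theta:P<P_*\}$ then contains $0$. From any point of this set, $P_n$ decreases at least linearly, so $\sum_n\zeta_n<\infty$. By Lemma 6.1, $x_1$ and $x_2$ tend to $+\infty$, while $x_3\le P\to-\infty$. The probabilities of $+$ in the three states therefore converge to $(1,1,0)$.

Moving $\theta$ in the direction $(K_2,K_1)$ increases $x_1$ and $x_2$ and leaves $x_3$ unchanged. The closure of the policy class thus contains $(1,1,\alpha)$ for every $\alpha\in[0,1]$. The return increases strictly along this segment, so the limit is not a local maximum. ∎

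In practice, returns are often passed through an exponential or another increasing function, with an adaptive temperature. This does not remove the dependence on $\kappa$.

**Theorem 6.3** (all monotone return transformations). *Let $K\ge4$, $\gamma\in(0,1)$, and let $M\ge(288K^3)^2$ be an integer. There is a realizable MDP with uniform $\mu_0$, two features, $\kappa=2K+1$ and $A=M+1$ that has the following property. Start from the uniform policy and iterate (3) with*
$$
\nu_n=d_n,\qquad W_n(s,a)=\mathbb E_{\pi_n}[\psi_n(G)\mid s,a],
$$
*where $G$ is the return and the $\psi_n$ are any nonnegative nondecreasing functions with $\psi_n(\gamma H)>0$. Then*
$$
J^*-J_n\ge\frac{\gamma H}6\qquad\text{for all }n\le\frac{K\log M}{40}.
$$

*Proof.* Take $K_1=K_2=K$, and use the reward $r=0$ in the decision states. Listing action $+$ first, set
$$
p(1,\cdot)=\Big(1,\ \frac34-\frac1K\Big),\qquad p(2,\cdot)=\Big(\frac12,\ \frac14\Big),\qquad p(3,\cdot)=(1,\ 0).
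$$
Condition (10) holds.

The return from a decision state is either $0$ or $\gamma H$. After scaling, the weights are therefore $1-\eta(1-p)$, where
$$
\eta=1-\psi_n(0)/\psi_n(\gamma H)\in[0,1].
$$
We may take $\omega=1/4$. With $\chi(t)=\eta/(1-\eta t)$,
$$
y_1=\int_0^{1/4+1/K}\chi(t)\,dt,\qquad y_2=\int_{1/2}^{3/4}\chi(t)\,dt .
$$
We have $\chi'\ge\eta^2$. Also, $\chi\le2\eta$ on $[0,1/2]$ and $\chi\le4\eta$ on $[0,3/4]$. It follows that
$$
0\le y_1,y_2\le\eta,\qquad y_2-y_1\ge\frac{\eta^2}8-\frac{2\eta}K .
$$
Thus $Y\le2$ and
$$
Y+\max(y_1,y_2)\le3\eta-\frac{K\eta^2}8\le\frac{18}K. \tag{12}
$$

As long as $P\le-\frac12\log M$, we have $\zeta\le2/(9K^2)$, and Lemma 6.1 gives $P'\le P+20/K$. Initially $P_0=-\log M$. By induction, $P_n\le-\frac12\log M$ for all $n\le K\log M/40$. For these $n$ we have $\pi_n(+|3)\le M^{-1/2}$, and so
$$
J^*-J_n\ge\frac{\gamma H}5\big(1-M^{-1/2}\big)\ge\frac{\gamma H}6. \qquad ∎
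$$

Together with Corollary 5.6, this determines the worst-case iteration complexity of optimally tuned RWR. For fixed $\gamma$, any fixed accuracy below $\gamma H/6$, and the range of $\kappa$ and $A$ in Theorem 6.3, it is $\Theta(\kappa\log A)$.

The example has two further consequences. First, if $K\ge48$ and $\eta\ge48/K$ at every iteration, the middle expression in (12) is at most $-144/K$. Then $P_n\to-\infty$, and the only successful action in state $3$ is lost permanently. This includes $\eta=1$, which is training only on successful trajectories.

Second, a linear change of coordinates, which does not affect RWR, turns the features into $(1,1/K)$, $(1,0)$ and $(0,1)$. The value parameter becomes $w=\gamma H(1/4,1)$. So $\kappa$ cannot be replaced in our bounds by any function of the dimension, the feature norms and $\|w\|$.

## 7 Related Work

RWR originates in the expectation-maximization view of reinforcement learning (Dayan and Hinton 1997; Toussaint and Storkey 2006; Peters and Schaal 2007). Ghosh, Machado and Le Roux (2020) described such methods as an improvement step followed by a projection. This line of work gives monotonic improvement for restricted policy classes, but not global optimality.

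Štrupl et al. (2022) proved global convergence for unrestricted policies on compact spaces. Russo (2026) studied the same update as success conditioning, and Brun and Sun (2026) gave explicit iteration bounds for it in tabular MDPs. Wang et al. (2026) allowed a finite number of gradient steps per iteration in tabular softmax bandits. None of these global convergence results covers shared features.

The closest result with function approximation is that of Asad et al. (2025). They analyze a related advantage-weighted update, projected onto log-linear policies, with a fully supported initial distribution. They prove convergence to a neighbourhood of the optimum whose size depends on an assumed bound on the projection error. That error need not vanish under realizability. For RWR, Theorem 5.3 gives exact convergence despite projection errors, and Theorem 6.2 shows that they can also prevent it.

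Under realizability, natural policy gradient coincides with its tabular version and has a rate independent of $\kappa$ (Agarwal et al. 2021). It exponentiates the *expected* return, which keeps its target in the policy class (see also Huang et al. 2026). Theorem 6.3 separates it from regression on transformed sampled returns. For softmax policy gradient in linear bandits, Mei et al. (2023) showed that approximation error does not characterize global convergence.

The circuit argument in Theorem 3.1 adapts the proximity technique of linear and integer programming, surveyed by Ekbatani, Natura and Végh (2022). It is a likelihood analogue of the fact that weighted least-squares projections are bounded uniformly over the weights (Stewart 1989). The telescoping step in Theorem 5.5 is the standard one for multiplicative policy updates (Even-Dar, Kakade and Mansour 2009; Agarwal et al. 2021).

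## 8 Conclusion and Future Work

With log-linear policies and realizable action values, RWR converges to a global optimum once the reward offset exceeds the circuit imbalance of the features. Below about half of that value, it need not reach even a local optimum. The same quantity determines its worst-case iteration complexity, whichever monotone return transformations are used.

Several questions remain. The critical offset is determined here only up to a factor of about two. The lower bounds are worst-case statements, so a particular feature map with large $\kappa$ may behave better. We have not shown that the dependence on the accuracy and the horizon in Corollary 5.6 is optimal. Finite batches of trajectories, continuous spaces and nonlinear policy classes are also outside the present analysis.

## References

Agarwal, A.; Kakade, S. M.; Lee, J. D.; and Mahajan, G. 2021. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR* 22(98).

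Asad, R.; Babanezhad, R.; Laradji, I.; Le Roux, N.; and Vaswani, S. 2025. Fast convergence of softmax policy mirror ascent. *AISTATS*. arXiv:2411.12042.

Brun, M.; and Sun, X. A. 2026. On the convergence of success conditioning for policy optimization. arXiv:2610.03642.

Dayan, P.; and Hinton, G. E. 1997. Using expectation-maximization for reinforcement learning. *Neural Computation* 9(2).

Ekbatani, F.; Natura, B.; and Végh, L. A. 2022. Circuit imbalance measures and linear programming. In *Surveys in Combinatorics 2022*.

Even-Dar, E.; Kakade, S. M.; and Mansour, Y. 2009. Online Markov decision processes. *Mathematics of Operations Research* 34(3).

Ghosh, D.; Machado, M. C.; and Le Roux, N. 2020. An operator view of policy gradient methods. *NeurIPS*.

Huang, A.; Jiang, N.; Kakade, S. M.; Malladi, S.; Krishnamurthy, A.; and Foster, D. J. 2026. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467.

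Jin, C.; Yang, Z.; Wang, Z.; and Jordan, M. I. 2020. Provably efficient reinforcement learning with linear function approximation. *COLT*.

Kakade, S.; and Langford, J. 2002. Approximately optimal approximate reinforcement learning. *ICML*.

Kober, J.; and Peters, J. 2011. Policy search for motor primitives in robotics. *Machine Learning* 84.

Mei, J.; Dai, B.; Agarwal, A.; Ghavamzadeh, M.; Szepesvári, C.; and Schuurmans, D. 2023. Ordering-based conditions for global convergence of policy gradient methods. *NeurIPS*.

Peng, X. B.; Kumar, A.; Zhang, G.; and Levine, S. 2019. Advantage-weighted regression: Simple and scalable off-policy reinforcement learning. arXiv:1910.00177.

Peters, J.; and Schaal, S. 2007. Reinforcement learning by reward-weighted regression for operational space control. *ICML*.

Rockafellar, R. T. 1969. The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and Its Applications*.

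Russo, D. 2026. Success conditioning as policy improvement: The optimization problem solved by imitating success. arXiv:2601.18175.

Singh, A.; et al. 2024. Beyond human data: Scaling self-training for problem-solving with language models. *TMLR*.

Stewart, G. W. 1989. On scaled projections and pseudoinverses. *Linear Algebra and its Applications* 112.

Štrupl, M.; Faccio, F.; Ashley, D. R.; Srivastava, R. K.; and Schmidhuber, J. 2022. Reward-weighted regression converges to a global optimum. *AAAI*. arXiv:2107.09088.

Sutton, R. S.; McAllester, D.; Singh, S.; and Mansour, Y. 1999. Policy gradient methods for reinforcement learning with function approximation. *NIPS*.

Toussaint, M.; and Storkey, A. 2006. Probabilistic inference for solving discrete and continuous state Markov decision processes. *ICML*.

Wang, Z.; Chen, Y.; Li, Y.; and Ding, B. 2026. Fine-tuning on self-generated and reward-weighted data: Learning dynamics, convergence rates, and benefits of off-policyness. arXiv:2609.36945.
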